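# A sharp smoothness threshold for the convergence of the ODH gradient methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Oviedo, Dalmau and Herrera proved that their gradient methods ODH1 and ODH2 converge on strictly convex quadratics in $\mathbb R^n$. We determine how far this theorem extends to convex quadratics in Hilbert space that have a minimizer and a bounded Hessian $A$, with no positive lower bound on the spectrum. ODH2 converges in norm whenever the initial error lies in the range of $A^{1/2}$. This condition is sharp: for every index function $\varphi$ with $\varphi(\lambda)/\sqrt\lambda\to\infty$ as $\lambda\to0$, there are a compact $A$ and an initial error in the range of $\varphi(A)$ for which the gradients are unbounded. The same threshold holds for the long Barzilai–Borwein step. In contrast, ODH1 converges from every starting point. For initial errors in the range of $A^\nu$, the errors are $O(k^{-\nu})$ for ODH1 and, if $\nu\ge1/2$, $O(k^{1/2-\nu})$ for ODH2. Both exponents are attained on two-dimensional problems depending on $k$.

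**KEYWORDS**
Gradient methods, convex quadratic optimization, Barzilai–Borwein method, Hilbert space, source conditions.

## 1. Introduction.

We study the convex quadratic problem

$$\min_{x\in H} f(x)=\tfrac12\langle x,Ax\rangle-\langle x,b\rangle, \tag{1}$$

where $H$ is a real Hilbert space, $A\neq0$ is bounded, self-adjoint and positive semidefinite, and $b$ belongs to the range $\mathcal R(A)$. We write $L=\|A\|$.

In 1988, Barzilai and Borwein [2] proposed two step sizes, BB1 and BB2, for the gradient method. For positive definite matrices, Raydan [3] proved convergence, and Dai and Liao [4] showed that it is R-linear. Oviedo, Dalmau and Herrera [1] introduced two regularized versions, ODH1 and ODH2. Their main theorem [1, Theorem 5.5] states that both converge when $H=\mathbb R^n$ and $A$ is positive definite.

Stronger results are known when the condition number $\kappa$ is finite. Dai, Huang and Liu [5] proved R-linear convergence in $\mathbb R^n$ for convex combinations of the two BB steps, a family that contains the ODH steps. Li and Sun [6] obtained the factor $1-1/\kappa$ for BB1. Azmi and Kunisch [7] proved R-linear convergence of the BB methods in Hilbert space. Recently, Yang and Yuan [8] found their sharp asymptotic factor $(\kappa-1)/(\kappa+1)$, also in Hilbert space. These results require $A$ to be uniformly positive, which excludes every compact operator in infinite dimensions.

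Here we remove that hypothesis. Our main contribution is the exact smoothness of the initial error needed by ODH2 and BB1: membership in $\mathcal R(A^{1/2})$ gives convergence, while even a logarithmically weaker condition allows unbounded iterates. We also show that ODH1 needs no smoothness, and we find the worst-case rate exponents of both methods. We are not aware of a published divergence example for a BB method on a solvable convex quadratic with bounded Hessian. We do not improve the known linear factors for finite $\kappa$.

Sections 2 and 3 recall the step sizes. Section 4 proves the convergence results, Section 5 proves their sharpness, and Section 6 concludes.

## 2. The Gradient Method with Barzilai and Borwein Step Sizes.

Given $x_0\in H$ and any $\alpha_0>0$, the gradient method is

$$x_{k+1}=x_k-\tau_kg_k,\qquad g_k=Ax_k-b,\qquad \tau_k=1/\alpha_k. \tag{2}$$

Let $x^*$ be the minimizer closest to $x_0$, and put $e_k=x_k-x^*$, $s_k=x_{k+1}-x_k$ and $y_k=As_k$. Both $e_k$ and $g_k=Ae_k$ are orthogonal to $\ker A$. If $g_k=0$, then $x_k=x^*$ and the method stops. The convergence statements below are then immediate, so their proofs assume that this never happens.

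Let $m_k$ be the spectral measure of $g_k$, so that $\langle g_k,\chi(A)g_k\rangle=\int\chi\,dm_k$. It is carried by $(0,L]$, and

$$dm_{k+1}=(1-\tau_k\lambda)^2\,dm_k. \tag{3}$$

The Barzilai–Borwein choices are

$$\alpha_{k+1}^{BB1}=\frac{\int\lambda\,dm_k}{\int dm_k},\qquad \alpha_{k+1}^{BB2}=\frac{\int\lambda^2\,dm_k}{\int\lambda\,dm_k}.$$

As in regularization theory [10], we measure smoothness by a *source condition* $e_0\in\mathcal R(\varphi(A))$. Here $\varphi$ is an *index function*, by which we mean a continuous nondecreasing function on $[0,\infty)$ that is positive on $(0,\infty)$. For comparison, the constant step $1/L$ gives $\|e_k\|\le\|e^{-kA/L}e_0\|$. It therefore always converges, with error $O(k^{-\nu})$ when $e_0\in\mathcal R(A^\nu)$.

## 3. The Two ODH Step Sizes.

For a parameter $\theta>0$, the step sizes analyzed in [1] are

$$\alpha_{k+1}^{ODH1}=\frac{\theta\frac{\|y_k\|^2}{\langle s_k,y_k\rangle}+\langle s_k,y_k\rangle}{\theta+\|s_k\|^2},\qquad \alpha_{k+1}^{ODH2}=\frac{\theta+\|y_k\|^2}{\theta\frac{\|s_k\|^2}{\langle s_k,y_k\rangle}+\langle s_k,y_k\rangle}. \tag{4}$$

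We also allow the limiting value $\theta=\infty$, for which ODH1 is BB2 and ODH2 is BB1.

**Proposition 3.1.** *Let $\beta_k=\langle s_k,y_k\rangle/\theta$. Then*

$$\alpha_{k+1}^{ODH1}=\frac{\int\lambda(\lambda+\beta_k)\,dm_k}{\int(\lambda+\beta_k)\,dm_k},\qquad \alpha_{k+1}^{ODH2}=\frac{\int\lambda(1+\beta_k\lambda)\,dm_k}{\int(1+\beta_k\lambda)\,dm_k}. \tag{5}$$

*Both numbers lie in $[\alpha_{k+1}^{BB1},\alpha_{k+1}^{BB2}]\subset(0,L]$, and*

$$\alpha_{k+1}^{ODH1}\ge\alpha_{k+1}^{BB2}\big/\big(1+\|s_k\|^2/\theta\big). \tag{6}$$

**Proof.** To obtain (5), multiply the numerators and denominators in (4) by $\beta_k$ and use $s_k=-\tau_kg_k$. Each quotient in (5) is a weighted mean of the two BB quotients, which are ordered by the Cauchy–Schwarz inequality. Dropping the second term in the first numerator of (4) gives (6). □

## 4. Convergence Analysis.

Define

$$\psi(t)=1-\tfrac54t+t^2,\qquad\text{so that}\qquad \tfrac38(1+t^2)\le\psi(t)\le1+t^2\quad(t\ge0). \tag{7}$$

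For a bounded Borel function $w\ge0$ on $(0,L]$, put

$$V_k[w]=\int w(\lambda)\,\lambda^{-3}\,\psi(\tau_k\lambda)\,dm_k.$$

For example, $V_k[\lambda]=\|e_k\|^2-\frac54\tau_k\langle e_k,g_k\rangle+\|s_k\|^2$. Energies built from these three quantities, with other coefficients, were used by Malitsky and Mishchenko [11]. A different Lyapunov function for the BB methods, based on the extreme eigenvalues, appears in [9].

**Lemma 4.1.** *For all $t,u\ge0$,*

$$\psi(u)(1-t)^2\le e^{-u/40}\psi(t)+u(t^2+u^2)\left(u-\tfrac{41}{40}\right).$$

**Proof.** Expansion gives $\psi(u)(1-t)^2=\psi(t)-d+u(t^2+u^2)(u-1)$, where

$$d=u(1+u)(1-u)^2+t\left(\tfrac34-2u+2u^2\right)+\tfrac14u(1-t)^2.$$

We have $\frac34-2u+2u^2\ge\frac u4$, $\;1-t+t^2\ge\frac12(1+t^2)$ and $(1-u)^2+\frac18\ge\frac1{20}(1+u^2)$. Hence

$$d\ge u\left[(1-u)^2+\tfrac18(1+t^2)\right]\ge\tfrac u{20}(1+t^2+u^2)\ge\tfrac u{40}\left(\psi(t)+t^2+u^2\right).$$

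The result follows from $1-u/40\le e^{-u/40}$. □

**Lemma 4.2.** *Suppose that $V_K[w]<\infty$ and that*

$$\tau_{j+1}\int\lambda w\,dm_j\le\tfrac{41}{40}\int w\,dm_j \tag{8}$$

*and $\tau_{j+1}\ge1/L$ hold for $K\le j<k$. Then*

$$V_k[w]\le V_K\big[w\,e^{-(k-K)\lambda/(40L)}\big].$$

**Proof.** Let $\chi\ge0$ be bounded and nonincreasing on $(0,\infty)$. Apply Lemma 4.1 with $t=\tau_j\lambda$ and $u=\tau_{j+1}\lambda$, and integrate against $\chi w\lambda^{-3}dm_j$. By (3),

$$V_{j+1}[\chi w]\le V_j\big[\chi w\,e^{-\lambda/(40L)}\big]+\tau_{j+1}(\tau_j^2+\tau_{j+1}^2)\int\chi w\left(\tau_{j+1}\lambda-\tfrac{41}{40}\right)dm_j.$$

Let $\lambda^*=41/(40\tau_{j+1})$. Since $\chi$ is nonincreasing, the last integral is at most $\chi(\lambda^*)\int w(\tau_{j+1}\lambda-\frac{41}{40})\,dm_j$, which is nonpositive by (8). Now take $\chi=e^{-(k-1-j)\lambda/(40L)}$ for $j=k-1,\dots,K$. □

The next lemma separates low and high frequencies, in the spirit of [3, 7].

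**Lemma 4.3.** *If $\alpha_k^{BB1}\le\alpha_k\le L$ for all $k\ge1$, then $\inf_k(\|e_k\|+\|s_k\|)=0$.*

**Proof.** Fix $0<a<\min(2\alpha_0,L)$. Let $P$ be the spectral projector of $(0,a]$, and put $\sigma=\|Pe_0\|+a$. Let $N\le\infty$ be the first index with $\|g_N\|\le7a\sigma$.

We claim that $\tau_k\le2/a$ for all $k\le N$. This holds for $k=0$. If it holds up to some $k<N$, then $\|Pg_k\|\le\|Pg_0\|\le a\sigma<\|g_k\|/7$. Therefore

$$\tau_{k+1}\int_{(a,L]}\lambda\,dm_k\le\|g_k\|^2\le\tfrac{41}{40}\,m_k((a,L]). \tag{9}$$

This gives $\tau_{k+1}\le2/a$ and proves the claim.

Inequality (9) is also (8) for the indicator function of $(a,L]$. If $N$ were infinite, Lemma 4.2 would give $m_k((a,L])\to0$, and (9) would give $g_k\to0$, a contradiction. So $N$ is finite, and

$$\|e_N\|\le\|Pe_0\|+\|g_N\|/a\le8\sigma,\qquad\|s_N\|\le14\sigma.$$

Finally, $\sigma\to0$ as $a\to0$. □

**Theorem 4.4.** *Consider problem (1). Let $\theta\in(0,\infty]$, $x_0\in H$, $\alpha_0>0$ and $C_0=2(1+L/\alpha_0)$.*

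*(a) If $e_0=A^{1/2}z$ with $z\perp\ker A$, then ODH2 converges to $x^*$ in norm, and*

$$\|e_k\|\le C_0\sqrt L\,\big\|e^{-kA/(80L)}z\big\|.$$

*The same holds for any step sizes with $\alpha_k^{BB1}\le\alpha_k\le L$ for $k\ge1$.*

*(b) ODH1 converges to $x^*$ in norm without any source condition, and*

$$\|e_k\|\le C\,\big\|e^{-kA/(80L)}e_0\big\|.$$

*Here $C$ may depend on $A,e_0,\alpha_0,\theta$, but not on $k$. One may take $C=C_0$ if $\|e_0\|^2+\|s_0\|^2\le\theta/120$.*

*In particular, if $e_0\in\mathcal R(A^\nu)$, the error is $O(k^{1/2-\nu})$ for ODH2 when $\nu\ge1/2$, and $O(k^{-\nu})$ for ODH1 when $\nu\ge0$.*

**Proof.** (a) Condition (8) holds with $w=1$, and $\lambda^{-3}dm_0$ is the spectral measure of $z$. By (7) and Lemma 4.2,

$$\|e_k\|^2\le\tfrac83L\,V_k[1]\le\tfrac83L(1+\tau_0^2L^2)\big\|e^{-kA/(80L)}z\big\|^2.$$

(b) By (7) and Lemma 4.3, there is an index $K$ with $V_K[\lambda]\le\theta/120$. Under the stated smallness condition, we can take $K=0$.

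Whenever $V_k[\lambda]\le\theta/120$, (7) gives $\|s_k\|^2\le\theta/45$. Then (6) gives (8) with $w=\lambda$, and so $V_{k+1}[\lambda]\le V_k[\lambda]$. By induction, (8) holds from $K$ on. Lemma 4.2 yields

$$\|e_k\|^2\le\tfrac83(1+\tau_K^2L^2)\big\|e^{-(k-K)A/(80L)}e_K\big\|^2\qquad(k\ge K).$$

Since $e_K$ is a polynomial in $A$ applied to $e_0$, the estimate follows after enlarging $C$ to cover $k<K$.

Both bounds tend to zero by dominated convergence. The rates follow from $\sup_{\lambda>0}\lambda^pe^{-k\lambda/(80L)}=O(k^{-p})$ for $p\ge0$. □

## 5. Sharpness Analysis.

In this section $A$ is diagonal, with largest eigenvalue $1$ until the final rescaling. The rule is ODH2 unless stated otherwise. A *state* is a pair $(g,\alpha)$ with $g\ne0$ and $\alpha>0$. Its successor $(g^+,\alpha^+)$ is given by (2) and (5).

### 5.1. Two-Dimensional Problems.

A *planar state for $\mu\in(0,1)$* is a state for $A=\operatorname{diag}(1,\mu)$ with $g=(h,\ell)$, $h\ell\ne0$ and $\mu<\alpha<1$. Its successors are again planar. Along its orbit, put

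$$u_j=\log\frac{h_j^2}{\ell_j^2},\qquad\omega_j=\log\frac{1+\beta_j}{1+\mu\beta_j}\in\left[0,\log\tfrac1\mu\right],\qquad r_j=e^{u_j+\omega_j}.$$

By (5), $\alpha_{j+1}=(\mu+r_j)/(1+r_j)$. Hence

$$\left|\frac{h_{j+2}}{h_{j+1}}\right|=\frac{1-\mu}{\mu+r_j},\qquad\frac{\ell_{j+2}}{\ell_{j+1}}=\frac{(1-\mu)r_j}{\mu+r_j},\qquad u_{j+2}=u_{j+1}-2u_j-2\omega_j. \tag{10}$$

For $\omega_j=0$, this is the classical recurrence of [2]; see also [12]. With $u^\pm=\max(\pm u,0)$ and constants depending only on $\mu$, it implies

$$\log\left|\frac{h_{j+2}}{h_{j+1}}\right|=-u_j^++O(1),\qquad\log\frac{\ell_{j+2}}{\ell_{j+1}}=-u_j^-+O(1). \tag{11}$$

Also $\alpha_0=(\mu+r)/(1+r)$ with $r=e^{(u_0-u_1)/2}$. Thus, once the signs of $h_0$ and $\ell_0$ are fixed, $(\log|\ell_0|,u_0,u_1)\in\mathbb R^3$ are coordinates for planar states.

Let $\zeta=(1+\mathrm i\sqrt7)/2$, so that $\zeta+\bar\zeta=1$ and $|\zeta|^2=2$. Then $Z_j=u_{j+1}-\bar\zeta u_j$ satisfies $Z_{j+1}=\zeta Z_j-2\omega_j$. For the orbit starting at $X$, we obtain

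$$Z_j=c(X)\zeta^j+O(1),\qquad c(X)=Z_0-2\sum_{j\ge0}\zeta^{-j-1}\omega_j. \tag{12}$$

The series converges uniformly, so $c$ is continuous. We call $X$ *expanding* if $c(X)\ne0$.

We also need the unperturbed recurrence in reverse time. For $x\in[0,1]$, let

$$v_0=x,\quad v_1=1,\quad v_{j+2}=\tfrac12(v_{j+1}-v_j),\qquad S(x)=\sum_{j\ge1}v_j^+\ge1.$$

Then $v_j-\bar\zeta v_{j+1}=\zeta^{-j}(x-\bar\zeta)$. Taking imaginary parts gives $|v_{j+1}|\le\sqrt{8/7}\,2^{-j/2}$. For $x=1$ we have $(v_2,v_3,v_4)=(0,-\frac12,-\frac14)$, and hence $S(1)<2$. Since $S$ is convex, $S(x)-3x$ has a unique zero $\bar x\in(0,1)$, and it changes sign there.

**Proposition 5.1.** *There is $c_0>0$ with the following property. Let $\theta\in(0,\infty]$ and $\nu\ge0$. For each of the two methods and every sufficiently large $k$, the problem with $A=\operatorname{diag}(1,1/k)$ has a value $\alpha_0\in[\frac14,1]$ and arbitrarily small initial errors $e_0=A^\nu z\neq0$ such that*

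$$\|e_k\|\ge\|g_k\|\ge c_0k^{1/2-\nu}\|z\|\ \ \text{for ODH2},\qquad\|e_k\|\ge\|g_k\|\ge c_0k^{-\nu}\|z\|\ \ \text{for ODH1}.$$

**Proof.** First consider BB1. Take $\mu=1/k$, $\ell_0=1$, and $u_j=v_{k-2-j}\log\mu$ for $0\le j\le k-2$, with $x=1$. This solves (10). As $k\to\infty$, we have $u_0,u_1\to0$, so $|h_0|\to1$, $\alpha_0\to\frac12$ and $\ell_1\to1$.

For $j\le k-4$ we have $e^{-u_j}\le\sqrt k$. Moreover, $e^{-u_j}\le2$ for all but $O(\log k)$ of these indices. Therefore

$$\ell_{k-2}=\ell_1\prod_{j=0}^{k-4}\frac{1-\mu}{1+\mu e^{-u_j}}$$

is bounded away from zero. Since $r_{k-3}=r_{k-2}=\mu$, (10) gives $|h_k|=\frac14(1-\mu)^2k^{3/2}\ell_{k-2}$. On the other hand, $\|z\|\le2k^{1+\nu}$. This proves the bound for BB1.

The sequence $A^{-1/2}g_j$ is a BB2 gradient sequence with the same steps (see [8, Lemma 1]). It has the same $h_k$, and now $\|z\|\le2k^{3/2+\nu}$. This proves the bound for BB2.

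For finite $\theta$, multiply $e_0$ by a factor tending to zero. By (5), the first $k$ steps of ODH2 and ODH1 tend to those of BB1 and BB2, respectively. □

### 5.2. A Divergent Sequence.

Proposition 5.1 shows that a gradient component of size $\Gamma$ at a small eigenvalue $\mu$ can produce a gradient of size about $\Gamma\mu^{-3/2}$. We will make this happen infinitely often in one orbit. After each occurrence, a step with $\alpha=\mu$ removes that component exactly, and a smaller eigenvalue takes over.

An *$\eta$-perturbation* of a finite-dimensional state $(g,\alpha)$ is a state $(\hat g,\hat\alpha)$ with $\|\hat g-g\|+|\hat\alpha-\alpha|\le\eta$. Its problem may have finitely many additional positive eigenvalues, all smaller than the original ones, in which case $g$ is extended by zeros.

We index coordinates by their eigenvalues. With $s=-g/\alpha$ and $\beta=\sum_\lambda\lambda s_\lambda^2/\theta$, one step is described by

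$$g_\lambda^+=(\lambda-\alpha)s_\lambda,\qquad F:=\sum_\lambda(\lambda-\alpha^+)(1+\beta\lambda)s_\lambda^2=0. \tag{13}$$

**Lemma 5.2.** *Consider a step for eigenvalues $1>\mu>\mu'>0$ with $s_1s_\mu\ne0$, and put $Q_\lambda=|\lambda-\alpha^+|(1+\beta\lambda)s_\lambda^2$. Assume one of the following:*

1. *$\alpha,\alpha^+\in(\mu,1)$ and $\beta Q_{\mu'}\le Q_\mu$;*
2. *$(1+\mu)/2\le\alpha<1$ and $\alpha^+=\mu$;*
3. *$\alpha=\mu>\alpha^+$.*

*Then, for each $\eta>0$, every sufficiently small perturbation of $(g^+,\alpha^+)$, with zero $\mu$-coordinate in case 3, is the successor of an $\eta$-perturbation of $(g,\alpha)$ with $\hat\alpha\ge\mu$. Moreover, the successor map on planar states has continuous local inverses.*

**Proof.** Let $D=\sum_\lambda\lambda(\lambda-\alpha^+)s_\lambda^2$. Since $\alpha^+$ is at most the BB2 quotient, $D\ge0$.

In cases 1 and 2, fix $(g^+,\alpha^+)$ and regard $s_\lambda=g_\lambda^+/(\lambda-\alpha)$, $\beta$ and $F$ as functions of $\alpha$. Put $d_\lambda=2/|\lambda-\alpha|$. At the given step,

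$$Q_1=Q_\mu+Q_{\mu'},\qquad D\le\frac{Q_1}{1+\beta},\qquad\frac{d\beta}{d\alpha}\ge-d_\mu\beta.$$

Consequently,

$$\frac{dF}{d\alpha}=\sum_\lambda d_\lambda Q_\lambda+D\frac{d\beta}{d\alpha}\ge d_1Q_1+d_\mu\left(Q_\mu-\frac{\beta Q_1}{1+\beta}\right)>0.$$

Indeed, the term in parentheses is nonnegative in case 1, and $d_1\ge d_\mu$ in case 2.

In case 3, keep $\alpha=\mu$ and take $s_\mu$ as the unknown. Then

$$\frac{\partial F}{\partial(s_\mu^2)}=(\mu-\alpha^+)(1+\beta\mu)+\frac{\mu D}{\theta}>0.$$

In each case $F$ has a simple zero, so it has opposite signs at the ends of an arbitrarily short interval around that zero. These signs persist under small perturbations of $(g^+,\alpha^+)$. This holds uniformly in the additional eigenvalues, which stay at distance at least $\mu-\mu'$ from $\alpha$. The intermediate value theorem gives the required predecessor.

A planar step is case 1 with $s_{\mu'}=0$, so the last assertion follows from the implicit function theorem. □

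**Lemma 5.3.** *Every neighborhood of an expanding planar state $X$ contains a path of expanding planar states along which $\arg c$ is not constant.*

**Proof.** If $\theta=\infty$, then $c=u_1-\bar\zeta u_0$ and the claim is clear. Let $\theta<\infty$, and use the coordinates $(\log|\ell_0|,u_0,u_1)$. The function

$$\log\beta_0=2\log|\ell_0|+\log(e^{u_0}+\mu)-2\log\alpha_0-\log\theta$$

has bounded derivative. Thus $|\nabla\omega_0|\le C\min(1,\beta_0)$. The derivative of $\log(1-\mu/\alpha_0)$ is also bounded. By (10), the derivative of the successor map is therefore bounded by a constant $\Lambda$.

Take a bounded neighborhood $U$ of $X$, in these coordinates, on which $|c|$ is bounded away from zero. By (12), $u_j=\operatorname{Im}(c\zeta^j)/\operatorname{Im}\zeta+O(1)$. Since $\pi/3<\arg\zeta<\pi/2$, any seven consecutive large indices include a positive and a negative $u_j$ of order $2^{j/2}$. Summing (11) gives $\sup_U\beta_j\le\exp(-c_12^{j/2})$ for some $c_1>0$ and all large $j$.

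Let $X_p$ be the $p$-th successor of $X$. By Lemma 5.2, the $p$-th successors of the states in $U$ cover a neighborhood of $X_p$. On it, the series in (12) is continuously differentiable, with derivative at most $C\sum_j\Lambda^j\sup_U\beta_{p+j}$. This tends to zero as $p\to\infty$.

The map $(u_0,u_1)\mapsto Z_0$ is a real-linear isomorphism onto $\mathbb C$. Hence $c$ has surjective derivative at $X_p$ for large $p$. Choose a short path through $X_p$ on which $\arg c$ varies, and pull it back by the local inverses. Each step multiplies $c$ by $\zeta$, so the resulting path has the required property. □

**Lemma 5.4.** *Let $X$ be an expanding planar state for $\mu$, and let $\eta,B>0$. There is $M\ge1$ such that, for some arbitrarily small values $\mu'>0$, there are an expanding planar state $X'$ for $\mu'$ and an integer $K\geq1$ with these properties.*

*(a) The third successor of $X'$ has gradient norm greater than $B$.*

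*(b) Every sufficiently small perturbation of $X'$, extended by a zero $\mu$-coordinate, is the $K$-th successor of an $\eta$-perturbation of $X$ whose $\mu'$-coordinate has modulus at most $2M(\mu')^{3/2}$. All these $K$ steps have $\alpha\ge\mu$.*

**Proof.** The constant $M$ depends only on $\mu$ and $B$, and is specified in Step 4.

*Step 1: choice of the time.* The number $\zeta/\bar\zeta$ is not a root of unity, since its sum with its inverse is $-3/2$, which is not an algebraic integer. Hence the arguments of the powers of $\zeta$ are dense modulo $2\pi$.

By Lemma 5.3, take a path $X^t$, $t\in[0,1]$, within distance $\eta/2$ of $X$. After shortening it, we may assume that $\arg c(X^t)$ stays in a sufficiently short arc and has different values at $t=0$ and $t=1$. Choose $k\to\infty$ so that multiplication by $\zeta^{k-2}$ moves the midpoint of these two values, in the limit, to $\arg(\bar x-\bar\zeta)$. Since $\arg(x-\bar\zeta)$ is strictly monotone in $x$, we can write

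$$c(X^t)\zeta^{k-2}=\rho\,(x-\bar\zeta).$$

Here $x\in(0,1)$ and $\rho>0$ are continuous in $t$, and $\rho$ has order $2^{k/2}$. The values of $S(x)-3x$ at $t=0$ and $t=1$ have opposite signs and stay away from zero.

All limits below are taken along these $k$, uniformly in the other parameters. We write $S=S(x)$. By (12), the orbit of $X^t$ satisfies $u_{k-1-j}=\rho v_j+O(1)$ for $0\le j\le k-1$. Summing (11) and using $k=o(\rho)$, we get

$$\begin{aligned}\log|h_k|&=-S\rho+o(\rho),\\ \log|h_{k+1}|&=-(S+x)\rho+o(\rho),\\ \min_{j\le k-1}\log|h_j|&\ge-(S-1)\rho-o(\rho),\\ \min_{j\le k+1}\log|\ell_j|&\ge-(S-\tfrac12)\rho-o(\rho).\end{aligned} \tag{14}$$

For the last line, note that $|\ell_j|$ decreases and that

$$\log|\ell_{k-1}|=\log|h_{k-1}|-\tfrac12u_{k-1}=-(S-1+\tfrac x2)\rho+o(\rho).$$

By (11), the next two steps change this logarithm by $O(1)$.

*Step 2: adding an eigenvalue.* For $\sigma\in[-\frac14,\frac14]$, set

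$$\Gamma=e^{-(S+\sigma)\rho},\qquad\mu'=(\Gamma/M)^{2/3}.$$

Then $\Gamma\to0$ and $k\mu'\to0$. Add to $X^t$ a gradient coordinate $\Gamma$ with eigenvalue $\mu'$. Denote the new orbit by $(\tilde h_j,\tilde\ell_j,\gamma_j;\tilde\alpha_j)$, and put $\tilde u_j=\log(\tilde h_j^2/\tilde\ell_j^2)$. We show that this orbit also satisfies (14).

Call $j$ *good* if $\min(|\tilde h_j|,|\tilde\ell_j|)\ge e^{-(S-1/3)\rho}$. The index $0$ is good. Suppose that $0,\dots,p$ are good, where $p\le k-1$. By (5), $\tilde\alpha_{j+1}$ is a weighted mean of $1,\mu,\mu'$. The three weights can be taken as $\tilde h_j^2$, a number in $[\mu\tilde\ell_j^2,\tilde\ell_j^2]$, and a number at most $\gamma_j^2$. By induction on $j\le p$, it follows that

$$0<\gamma_j\le\Gamma\le e^{-\rho/12}\min(|\tilde h_j|,|\tilde\ell_j|),\qquad1-\tilde\alpha_{j+1}\asymp e^{-\tilde u_j^+},\qquad\tilde\alpha_{j+1}-\mu\asymp e^{-\tilde u_j^-}. \tag{15}$$

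Here and below, $\asymp$ means that the ratio lies, for large $k$, between positive constants depending only on $\mu$. Thus (11) holds for the new orbit for $j\le p$.

The differences $\Delta_j=\tilde u_j-u_j$ therefore satisfy

$$\Delta_0=\Delta_1=0,\qquad\Delta_{j+2}=\Delta_{j+1}-2\Delta_j+\xi_j,\qquad|\xi_j|\le C\quad(j\le p).$$

For each fixed $j$, continuity gives $\xi_j\to0$, because $\Gamma\to0$. Solving the recurrence and using dominated convergence, we obtain

$$|\Delta_j|\le C2^{j/2}\sum_{i\le p}2^{-i/2}|\xi_i|=2^{j/2}o(1)\qquad(j\le p+2),$$

uniformly in $p$. Now sum (11) for both orbits. The logarithms of the moduli of their first two coordinates differ by $o(\rho)$ up to index $p+2$. By (14), $p+1$ is good if $p+1\le k-1$.

Hence $0,\dots,k-1$ are all good, and (14) holds for the new orbit. Also $\gamma_j=\Gamma(1+o(1))$ for $j\le k+1$, since $k\mu'\to0$.

*Step 3: removing the eigenvalue $\mu$.* Consider the continuous functions of $(\sigma,t)$

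$$G_1=\tilde\alpha_{k+1}-\mu,\qquad G_2=\log|\tilde h_{k+1}|-\tfrac43\log|\tilde h_k|+\tfrac13\log M.$$

The sign of $G_1$ is that of

$$(1-\mu)(1+\tilde\beta_k)\tilde h_k^2-(\mu-\mu')(1+\mu'\tilde\beta_k)\gamma_k^2. \tag{16}$$

Since $S-1\ge v_2=(1-x)/2$, Steps 1 and 2 give $\log|\tilde\ell_k|\le-\rho/2+o(\rho)$. So all three coordinates at time $k$ tend to zero, and $\tilde\beta_k\to0$. By (14), $G_1>0$ on the side $\sigma=\frac14$ and $G_1<0$ on the side $\sigma=-\frac14$. Likewise, $G_2=(S/3-x)\rho+o(\rho)$ has opposite signs on the sides $t=0$ and $t=1$.

The Poincaré–Miranda theorem [13] states that two continuous functions on a rectangle with these sign conditions have a common zero. Fix such a zero. By (16) and $G_2=0$,

$$|\tilde h_k|\asymp\Gamma,\qquad|\tilde h_{k+1}|\asymp\Gamma\sqrt{\mu'}. \tag{17}$$

Since $\tilde\alpha_{k+1}=\mu$, we have $\tilde\ell_{k+2}=0$. Furthermore, $\tilde\beta_{k+1}\to0$, $\tilde h_{k+1}=o(\gamma_{k+1})$ and $\gamma_{k+1}=o(|\tilde\ell_{k+1}|)$. Hence $\tilde\alpha_{k+2}<\mu$ and $\tilde\alpha_{k+2}\to\mu$. After deleting its zero coordinate, the state at time $K=k+2$ is a planar state $X'$ for $\mu'$.

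*Step 4: properties of $X'$.* We use primes for its orbit. For $j=0,1$ we have $\ell_j'\asymp\Gamma$ and $|h_j'|\asymp\Gamma\sqrt{\mu'}$. Since $\alpha_j'>\mu'$, we also have

$$\beta_j'=O(\Gamma^2/\mu')=O\big(M^2(\mu')^2\big)\to0\qquad(j=0,1).$$

Thus $r_0',r_1'\asymp\mu'$, and (10) gives

$$|h_3'|\asymp\Gamma(\mu')^{-3/2}=M.$$

Choosing $M$ large in terms of $\mu$ and $B$ proves (a).

For the orbit of $X'$ we have $V_0[1]=O(M^2)$. By (7) and Lemma 4.2, $\beta_j'\le\|s_j'\|^2/\theta\le8V_0[1]/(3\theta)$ for all $j$. So the $\omega_j'$ are bounded independently of $j$ and $k$. Since $u_0'$ and $u_1'$ both equal $\log\mu'+O(1)$, (12) gives $c(X')=\zeta\log\mu'+O(1)$. Hence $X'$ is expanding for large $k$.

*Step 5: reversing the orbit.* We check that Lemma 5.2 applies to each of the $K$ steps. Each step multiplies the gradient norm by at most $1/\mu$, so $\tilde\beta_j\le e^{O(k)}$. For $j\le k-1$, (15) gives

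$$\tilde\beta_j\frac{Q_{\mu'}}{Q_\mu}\le\frac{\tilde\beta_j\gamma_j^2}{(\tilde\alpha_{j+1}-\mu)\tilde\ell_j^2}\le e^{O(k)-\rho/6}\to0.$$

These steps belong to case 1. The step from $k$ to $k+1$ belongs to case 2, because (17) implies $\tilde\alpha_k\to1$. The last step belongs to case 3.

Applying Lemma 5.2 $K$ times, we pull any sufficiently small perturbation of $X'$ back to within distance $\Gamma$ of the initial state of Step 2. Since $2\Gamma\le\eta/2$ for large $k$, this proves (b). □

**Theorem 5.5.** *Let $\theta\in(0,\infty]$ and $\alpha_0>0$, and let $\varphi$ be an index function.*

*(a) If $\varphi(\lambda)=O(\sqrt\lambda)$ as $\lambda\to0$, then ODH2 converges in norm on every problem (1) with $e_0\in\mathcal R(\varphi(A))$.*

*(b) If $\varphi(\lambda)/\sqrt\lambda\to\infty$ as $\lambda\to0$, there are a compact diagonal operator $A$ on $\ell^2$ with positive eigenvalues and a point $x_0\in\mathcal R(\varphi(A))$ such that ODH2, applied with $b=0$, never terminates and*

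$$\limsup_{k\to\infty}\|g_k\|=\limsup_{k\to\infty}f(x_k)=\limsup_{k\to\infty}\|x_k\|=\infty.$$

*In particular, the condition $e_0\in\mathcal R(A^\nu)$ guarantees convergence of ODH2, or of BB1, on all problems (1) if and only if $\nu\ge1/2$.*

**Proof.** In case (a), $\mathcal R(\varphi(A))\subset\mathcal R(A^{1/2})$, and Theorem 4.4 applies.

For (b), let $\mu_1=\frac12$, $\eta_1=\frac18$ and $k_1=0$. Let $X_1$ be a planar state for $\mu_1$ with $\alpha=\frac34$ and $u_0$ large. Then $u_1=u_0$, so $X_1$ is expanding by (12).

Given $X_n,\mu_n,\eta_n,k_n$, apply Lemma 5.4 with $\eta=\eta_n$ and $B=n$. This gives $M_n$. By the hypothesis on $\varphi$, we can then choose $\mu_{n+1}=\mu'$ so small that

$$\mu_{n+1}\le\frac{\mu_n}{2k_n+2},\qquad M_n\sqrt{\mu_{n+1}}\le2^{-n}\varphi(\alpha_0\mu_{n+1}). \tag{18}$$

Put $X_{n+1}=X'$ and $k_{n+1}=k_n+K$. Choose $\eta_{n+1}>0$ so small that Lemma 5.4(b) applies to all $\eta_{n+1}$-perturbations of $X_{n+1}$, and that their third successors still have gradient norm greater than $n$.

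Let $A=\operatorname{diag}(1,\mu_1,\mu_2,\dots)$, which is compact. For each $N$, pull $X_N$ back to time zero by repeated use of Lemma 5.4(b). We obtain a finitely supported orbit $(g_k^{N},\alpha_k^{N})$ with $\alpha_0^N\in[\frac58,\frac78]$. For every $n<N$, it satisfies

$$\alpha_k^N\ge\mu_n\quad(k<k_{n+1}),\qquad\|g^N_{k_{n+1}+3}\|>n. \tag{19}$$

At time $k_n$, its $\mu_{n+1}$-coordinate has modulus at most $2M_n\mu_{n+1}^{3/2}$. The preceding steps multiply this coordinate by a factor of at least $(1-\mu_{n+1}/\mu_n)^{k_n}\ge\frac12$. So, by (18),

$$\big|(g_0^N)_{\mu_{n+1}}\big|\le4\cdot2^{-n}\mu_{n+1}\,\varphi(\alpha_0\mu_{n+1}). \tag{20}$$

The first two coordinates are bounded, and the right side of (20) is square summable. Hence a subsequence of the initial states converges in $\ell^2\times\mathbb R$ to a pair $(g_0,\alpha^*)$, where $g_0$ satisfies (20) and $\alpha^*\in[\frac58,\frac78]$.

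The successor map is continuous at every state. Suppose that the limiting orbit had a first zero gradient, at time $k$. Then $g_k^N\to0$ along the subsequence. By the first part of (19), $g_j^N\to0$ for every fixed $j\ge k$, which contradicts the second part. Thus the limiting orbit never terminates, and $\|g_{k_{n+1}+3}\|\ge n$ for all $n$.

It remains to obtain the prescribed first step. Let $q=\alpha_0/\alpha^*\ge\alpha_0$, and multiply $A$ and all reciprocal steps by $q$. The gradients and the products $\beta_k\lambda$ are unchanged, so by (5) this is again an ODH2 orbit. Since $\varphi(q\mu_n)\ge\varphi(\alpha_0\mu_n)$, (20) shows that $x_0=(qA)^{-1}g_0$ belongs to $\mathcal R(\varphi(qA))$. Finally, $\|g_k\|^2\le2qf(x_k)\le q^2\|x_k\|^2$. □

## 6. Conclusions.

The two ODH methods share one convergence theorem for positive definite matrices, but they behave differently when the spectrum accumulates at zero. For a bounded Hessian and a solvable problem, ODH1 always converges in norm. ODH2 converges when the initial error lies in $\mathcal R(A^{1/2})$, and it can have unbounded iterates under any source condition with $\varphi(\lambda)/\sqrt\lambda\to\infty$. Above this threshold, its worst-case error bound is half a power of $k$ worse than that of ODH1. Our divergent examples use specially chosen spectra and starting points. Whether divergence is typical for a given compact operator is left open.
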